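# A linear-time approximation scheme for parallel machine scheduling with rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ jobs and $m$ identical parallel machines, where $m$ is part of the input and any job may be rejected at a penalty. The cost of a solution is its makespan plus its total penalty. Ou, Zhong and Wang (2015) obtained a worst-case bound of $1.5+\epsilon$ in $O(n\log n+n/\epsilon)$ time, and Kones and Levin (2019) obtained $1+\epsilon$ with a time bound that is doubly exponential in $1/\epsilon$. We give a deterministic algorithm with a worst-case bound of $1+\epsilon$ that uses $O(n)+2^{O(1/\epsilon)}$ arithmetic operations. Under the Exponential Time Hypothesis, the exponent cannot be lowered to $(1/\epsilon)^{1-\delta}$ for any $\delta>0$. The error can also be confined to the makespan. Given a deadline $T$, in $O(n\log n)+n\,2^{O(1/\epsilon)}$ operations we find a solution of makespan at most $(1+\epsilon)T$ whose penalty is no larger than that of any solution meeting the deadline.

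*Keywords:* Scheduling; Rejection; Approximation scheme; Worst-case bound

## 1. Introduction

A manufacturer that receives more orders than it can finish in reasonable time has to decline or outsource some of them, and pays for doing so. Which orders are worth keeping depends on how well they fit on the machines, so selection and scheduling are best decided together. Models of this kind are known as machine scheduling with rejection. They are surveyed by Slotnick (2011) and by Shabtay, Gaspar and Kaspi (2013).

The basic parallel-machine model is due to Bartal, Leonardi, Marchetti-Spaccamela, Sgall and Stougie (2000). For its off-line version they give an $O(n\log n)$ heuristic with a worst-case bound of $2-\frac1m$, and a polynomial-time approximation scheme (PTAS) with running time $(n/\epsilon)^{O(1/\epsilon^2)}$. Ou, Zhong and Wang (2015) reach a bound of $1.5+\epsilon$ in $O(n\log n+n/\epsilon)$ time. Later heuristics achieve $\frac43+\epsilon$ in a model with an additional fill-rate constraint (Ou & Zhong, 2017), and $\frac32-\frac1{2m}$ (Liu & Lu, 2020). Li, Li, Zhang and Chen (2015) give a PTAS for the variant with a budget on the total penalty.

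The strongest earlier result that we know for the basic model is the efficient PTAS of Kones and Levin (2019), which covers a much wider class of problems. It solves mixed integer programs in which the number of integer variables is bounded by an exponential function of $1/\epsilon$. The resulting time bound is doubly exponential in $1/\epsilon$, times a polynomial in the input length.

In this paper we obtain a worst-case bound of $1+\epsilon$ in $O(n)+2^{O(1/\epsilon)}$ time (Theorem 1). For any fixed $\epsilon\le\frac12$, this improves both the ratio and the order of the running time of Ou et al. (2015). With $n(\log n)^{O(1)}2^{O(1/\epsilon)}$ time, our method loses nothing in the penalty, whether a deadline or a penalty budget is given (Theorem 2). The constant hidden in the exponent is large, and we make no claim about practical speed.

Formally, there are $m$ identical machines and a set $J=\{J_1,\dots,J_n\}$ of $n>m$ jobs. Job $J_j$ has a rational processing time $p_j>0$ and a rational penalty $w_j>0$. A solution rejects a set $R\subseteq J$ and assigns each remaining job to one machine, without preemption. Its makespan $C_{\max}$ is the largest total processing time on a machine. Problem $P|rej|C_{\max}+\sum w_j$ asks to minimize $Z=C_{\max}+w(R)$, where $w(R)=\sum_{J_j\in R}w_j$. In all our time bounds, an arithmetic operation, a comparison, taking an integer part and an array access each cost one step.

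With sufficiently large penalties the problem becomes $P||C_{\max}$. Under the Exponential Time Hypothesis, that problem has no $(1+\epsilon)$-approximation in time $2^{O((1/\epsilon)^{1-\delta})}+n^{O(1)}$ for any $\delta>0$ (Chen, Jansen & Zhang, 2014). The same therefore holds with rejection. Fast schemes for $P||C_{\max}$ are given by Jansen and Rohwedder (2023), by Berndt, Deppert, Jansen and Rohwedder (2022), and by Jansen (2026), whose running time is $O(n)+2^{O((1/\epsilon)\log(1/\epsilon))}$. These schemes repeatedly halve the vector that counts the jobs of each size. With rejection, that vector is unknown, and the penalty depends on it nonlinearly.

Several of our tools come from earlier work:

- The size grid and the exact merging of two jobs are from Berndt et al. (2022).
- Dynamic programming over balanced halvings is from Jansen and Rohwedder (2023). Jansen (2026) combines it with merging and the theorem of Beck and Fiala (1981), as we do.
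- Lemma 3 is a version of the local-search rounding of Buchem, Rohwedder, Vredeveld and Wiese (2021).

We add two ingredients. The first is a fixed layout of the jobs on a binary tree that halves the accepted set without knowing it. The second is a way to record partial solutions approximately, so that $2^{O(1/\epsilon)}$ states suffice although there are $\Theta((1/\epsilon)\log(1/\epsilon))$ rounded sizes.

## 2. Approximation scheme

This section develops the scheme, which we call **AS**. Let $0<\epsilon\le1$, and let $N=2^K$ be the least power of two with $N\ge64/\epsilon$. We write $x_+=\max\{x,0\}$. Since $ab\le a^2+b^2$, we have

$$(\log n)^{O(1)}\,2^{O(N)}\le O(n)+2^{O(N)}. \tag{1}$$

Let $Z^*$ be the optimal value and put $Z_0=\sum_j\min\{p_j,w_j\}$. Accepting exactly the jobs with $p_j\le w_j$ costs at most $Z_0$, and each term of $Z_0$ is at most $Z^*$. Hence

$$Z^*\le Z_0\le nZ^*,\qquad \eta:=\frac{Z_0}{Nn^2}\le\frac{Z^*}{Nn}. \tag{2}$$

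A *batch* is a set of jobs with the same processing time and the same penalty, stored together with its cardinality. We first reduce the number of batches.

**Lemma 1.** *In $O(n)+N^{O(1)}$ time the data can be rounded, and the jobs divided into $O(N^2\log^2(Nn))$ batches, so that:*

*(a) the rounded instance has optimal value at most $(1+1/N)^2Z^*$;*

*(b) if a solution has rounded value less than $4Z_0$, then its original value is at most its rounded value.*

**Proof.** For each processing time or penalty $x$, let $z=\lceil\min\{x,4Z_0\}/\eta\rceil$, an integer in $[1,4Nn^2]$. Round $z$ up to a multiple $\bar z$ of $2^{(\lfloor\log_2z\rfloor-K)_+}$, and replace $x$ by $\bar x=\eta\bar z$. Then

$$\min\{x,4Z_0\}\le\bar x\le(1+1/N)(x+\eta).$$

The value of a solution is a sum of at most $n$ data, so (a) follows from (2). A solution of rounded value less than $4Z_0$ accepts no job with $p_j\ge4Z_0$ and rejects none with $w_j\ge4Z_0$. This gives (b).

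Let $b$ be the least power of two with $b^4>4Nn^2$, so that $b=O(n+N)$. We obtain $\lfloor\log_2z\rfloor$ in constant time by locating the leading base-$b$ digit of $z$ and looking it up in a table of size $b$. Each $\bar z$ is described by one of $O(\log(Nn))$ exponents and a multiplier of at most $2N$. The batches are therefore formed by array indexing. □

The outer loop of **AS** follows that of Ou et al. (2015). We try a list of values $T$ for the makespan, compute for each an upper bound on the cost of some solution, and construct a solution only for the best trial.

The main work lies in a single trial. We first relax solutions to *plans*, in which the sizes reserved on the machines need only match the actual sizes in an averaged sense (Section 2.1). Any feasible plan can be turned into a solution at a small loss in makespan and no loss in penalty (Section 2.2). We then show that a good plan can be spread evenly over a binary tree (Section 2.3), which allows one to be found by dynamic programming (Section 2.4).

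In Sections 2.1–2.4 we fix any instance given in $H\le n$ batches, and any $T>0$. Let $W(T)$ be the least total penalty of a solution with makespan at most $T$. We measure processing times in units of $T$.

### 2.1. Plans

A *type* is an index $(k,a)$ with $0\le k\le K$ and $0\le a<N$. Its *class* is $k$ and its *size* is $2^{-k}(1+a/N)$. Jobs with $p_j>1$ are rejected. The other jobs are converted into *pieces*, each with a type and a value.

A job with $1/N\le p_j\le1$ is *long*. It becomes a piece of value $w_j$ whose size is the largest type size not exceeding $p_j$. Thus $p_j$ is at most $1+1/N$ times that size.

Jobs with $p_j<1/N$ are *short*, and we treat them in the usual fractional way. Lay them consecutively on $[0,\infty)$ in nonincreasing order of $w_j/p_j$, spreading each penalty uniformly over the interval of its job. Cut the occupied part into half-open *blocks* of length $1/N$, the last possibly only partly occupied. Each block is a piece of type $(K,0)$ whose value is the penalty lying in it. Block values are nonincreasing from left to right.

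There are at most $n$ pieces. Within each type, give the pieces *ranks* $1,2,\dots$ in nonincreasing order of value. Blocks lying inside the interval of one batch have equal values. The ranked lists therefore consist of $O(H)$ runs of equal values in total, and these runs can be computed in $O(H\log n+HK)+N^{O(1)}$ time.

We describe solutions by three kinds of objects. Each object has some *items* and some *slots*, and every item and slot has a type.

- A *piece* has one item, of its own type, and no slots.
- A *pair* has two slots, of types $(k,a)$ and $(k,a')$ with $k\ge1$ and $a\equiv a'\pmod 2$. It has one item, of type $(k-1,(a+a')/2)$. The size of this item is exactly the total size of the two slots.
- A *pattern* has no items. It has at most two slots in each class, and their total size over all classes is at most $1+1/N$. It may be empty.

A *collection* $\mathcal C$ is a set of pieces together with a multiset of pairs and patterns. Its value $\operatorname{val}(\mathcal C)$ is the total value of its pieces. A *plan* is a collection with exactly $m$ patterns.

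**Lemma 2.** *There is a plan $\mathcal C^*$ with $\operatorname{val}(\mathcal C^*)\ge w(J)-W(T)$ such that, in each type, it has equally many items and slots, and its pieces form an initial segment of the ranking.*

**Proof.** Take a solution attaining $W(T)$, and replace its long jobs by their pieces. If the short jobs on machine $i$ have total length $P_i$, replace them by $\lceil NP_i\rceil$ blocks, using the leftmost blocks for as long as any remain. The blocks used cover either all short jobs or an initial interval of length at least $\sum_iP_i$. By the ratio order, their value is at least the total penalty of the accepted short jobs. Each machine now holds items of total size at most $1+1/N$.

On each machine, repeatedly take two items of the same class $k\ge1$ whose second indices have the same parity. Create the pair with these two slot types, and replace the two items by the item of the pair. The total size does not change. At the end there are at most two items in each class $k\ge1$. There is at most one in class $0$, since the total size is less than $2$. Let the types of the remaining items form the pattern of the machine.

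Every item has been matched with exactly one slot of its type, and conversely. Finally, replace the pieces of each type by the same number of top-ranked pieces. □

For class $k$, define

$$q_k=2^{\lfloor k/8\rfloor},\qquad B_k=q_k^4\le2^{k/2}.$$

Divide the $N$ types of the class into $N/B_k$ *windows* of $B_k$ consecutive types. The *offset* of type $(k,a)$ is $a\bmod B_k$. We omit the subscript $k$ when the class is clear.

For a collection $\mathcal C$, a window $I$ and $\theta\in\{0,\dots,B\}$, let $c_I(\mathcal C)$ be the number of items minus the number of slots in $I$. Let $y_I(\mathcal C,\theta)$ be the number of slots in $I$ with offset less than $\theta$. With $e$ denoting the offset of an item or slot, put

$$\Gamma_I(\mathcal C,\theta)=\sum_{\text{items in }I}(\theta-e)_+-\sum_{\text{slots in }I}(\theta-e)_+,$$

$$G_I(\mathcal C,\theta)=\Gamma_I(\mathcal C,\theta)+\frac{y_I(\mathcal C,\theta)}q=\sum_{\text{items in }I}(\theta-e)_+-\sum_{\text{slots in }I}\Bigl(\theta-e-\frac1q\Bigr)_+ . \tag{3}$$

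All four quantities are additive in $\mathcal C$. We call a plan *feasible* if

$$c_I(\mathcal C)=0\quad\text{and}\quad G_I(\mathcal C,\theta)\ge0\qquad\text{for all }I\text{ and }\theta. \tag{4}$$

This is the classical test for weak majorization, applied after enlarging every slot offset by $1/q$. The plan $\mathcal C^*$ is feasible, because its $c_I$ and $\Gamma_I$ vanish.

A feasible plan with $z$ pieces and $z'$ pairs has $z+z'$ items, and hence $z+z'$ slots. The pairs account for $2z'$ of these slots, so $z'\le z$. Therefore

$$\text{a feasible plan has at most } n \text{ pairs and at most } 2n \text{ slots.} \tag{5}$$

### 2.2. From a plan to a solution

The next lemma is a one-sided form of the rounding result of Buchem et al. (2021). We include a proof, which uses the push–relabel technique of Goldberg and Tarjan (1988).

**Lemma 3.** *Consider $\nu$ machines and $\mu$ items of one class. Machine $i$ is to receive $n_{iI}$ items from window $I$, where $\sum_in_{iI}$ is the number of items in $I$. Let $Q_I(z)$ be the sum of the $z$ smallest item offsets in $I$. Suppose that numbers $b_i$ satisfy*

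$$\sum_IQ_I\Bigl(\sum_{i\in S}n_{iI}\Bigr)\le\sum_{i\in S}b_i\qquad\text{for every set }S\text{ of machines.} \tag{6}$$

*Then, in time polynomial in $\nu$, $\mu$ and $N$, the items can be assigned in the prescribed numbers so that the offsets on each machine $i$ sum to at most $b_i+B$.*

**Proof.** Start with any assignment having the prescribed numbers, and let $x_i$ be the sum of the offsets on machine $i$. For distinct machines, write $i\to i'$ if, in some window, $i$ holds an item of larger offset than an item held by $i'$. We maintain integer labels $d_i$, initially zero, such that:

(i) $d_i\le d_{i'}+1$ whenever $i\to i'$;

(ii) $x_i>b_i$ whenever $d_i>0$.

While some machine $i$ has $x_i>b_i+B$, look for an arc $i\to i'$ with $d_i=d_{i'}+1$. If there is one, swap two items that witness it. Otherwise increase $d_i$ by one.

An increase clearly preserves (i) and (ii). A swap lowers $x_i$ by less than $B$ and raises $x_{i'}$, so it preserves (ii). To check (i) after a swap, note that arcs between $i$ and $i'$ satisfy it in both directions. For a third machine $h$, only the arcs $i'\to h$ and $h\to i$ can be new. In the first case $i\to h$ was an arc, so $d_{i'}<d_i\le d_h+1$. In the second case $h\to i'$ was an arc, so $d_h\le d_{i'}+1=d_i$.

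Suppose that a label reaches $\nu$. Then some $d\in\{0,\dots,\nu-1\}$ is not a label, and by (i) no arc leaves the nonempty set $S=\{i:d_i>d\}$. Thus $S$ holds the smallest items of every window, and $\sum_{i\in S}x_i$ equals the left side of (6). This contradicts (ii).

Hence there are at most $\nu^2$ increases. The nonnegative integer $\sum_id_ix_i$ starts at zero, grows by at most $\mu B$ at an increase, and falls by at least one at a swap. So there are at most $\nu^2\mu B$ swaps. □

**Lemma 4.** *From a feasible plan $\mathcal C$ one can construct, in $O(n)+2^{O(N)}$ time, a solution with makespan at most $(1+43/N)T$ and penalty at most $w(J)-\operatorname{val}(\mathcal C)$.*

**Proof.** Put one pattern on each machine. The *nominal load* of a machine is the total size of its pieces and its unfilled slots. Initially it is at most $1+1/N$.

We treat the classes in the order $k=0,1,\dots,K$. In round $k$, each item of class $k$ is put into a slot of its own window. If the item belongs to a pair, we then replace it by the two slots of that pair, which leaves the nominal load unchanged. Thus all slots of class $k$ are on machines when round $k$ starts.

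We show that, if all nominal loads are at most $2$ before round $k$, then the round can be carried out so that each grows by at most

$$\frac1N\Bigl(\frac2{q_k}+2B_k2^{-k}\Bigr). \tag{7}$$

We have $\sum_k1/q_k\le16$ and $\sum_kB_k2^{-k}\le\sum_k2^{-k/2}<3.5$. By induction, the nominal loads after every round are then at most $1+40/N\le2$.

*Existence of an assignment.* Each machine has at most $2^{k+1}$ slots of class $k$. Let $n_{iI}$ be the number of those on machine $i$ that lie in window $I$. Let $b_i$ be the sum of $e+1/q$ over all its slots of class $k$.

Take any set $X$ of $z\ge1$ slots in a window $I$, and let $\theta$ be the $z$th smallest item offset in $I$. By (3) and (4),

$$Q_I(z)=z\theta-\sum_{\text{items in }I}(\theta-e)_+\le z\theta-\sum_{\text{slots in }I}\Bigl(\theta-e-\frac1q\Bigr)_+\le\sum_{\text{slots in }X}\Bigl(e+\frac1q\Bigr).$$

Applying this in each window to the slots on the machines of $S$ gives (6). By Lemma 3, an assignment with offset sums at most $b_i+B$ exists.

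*Finding an assignment quickly.* Ignore the machines without slots of class $k$, and group the others by their multiset of class-$k$ slot types. There are at most $\binom{3N}{N}\le2^{3N}$ multisets of at most $2N$ types of the class. A *filling* for a group is such a multiset that has $n_{iI}$ elements in each window $I$ and offset sum at most $b_i+B$, where $i$ is any machine of the group.

Introduce a variable $\lambda_{\gamma f}\ge0$ for each group $\gamma$ and each of its fillings $f$. Viewing $f$ as a vector of multiplicities, impose

$$\sum_f\lambda_{\gamma f}=|\gamma|\quad\text{for each }\gamma,\qquad \sum_{\gamma,f}\lambda_{\gamma f}\,f=\text{the vector counting the items of class }k.$$

We have just shown that this system has a solution. It has at most $2^{6N}$ variables, so linear programming finds a rational solution in $(\log n)^{O(1)}2^{O(N)}$ time. Give filling $f$ to $\lfloor\lambda_{\gamma f}\rfloor$ machines of group $\gamma$. At most $2^{6N}$ machines remain.

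Let $S$ be a set of remaining machines, containing a fraction $\alpha_\gamma$ of those left in group $\gamma$, with $\alpha_\gamma=0$ if none is left. The vector

$$\sum_{\gamma,f}\alpha_\gamma\bigl(\lambda_{\gamma f}-\lfloor\lambda_{\gamma f}\rfloor\bigr)f$$

is a fractional selection from the remaining items. It takes $\sum_{i\in S}n_{iI}$ items from each window $I$, and its offset sum is at most $\sum_{i\in S}(b_i+B)$. Selecting the smallest remaining items instead cannot increase this sum. Hence the remaining machines and items satisfy (6) with $b_i+B$ in place of $b_i$, and Lemma 3 assigns them in $2^{O(N)}$ time.

Every machine now has offset sum at most $b_i+2B$. One unit of offset corresponds to size $2^{-k}/N$. The nominal load therefore grows by at most $(2^{k+1}/q+2B)2^{-k}/N$, which is (7).

To form the groups, bucket-sort the slots by type and insert the sorted list of each machine into a trie. Apart from a term $2^{O(N)}$, forming the groups and handing out the items take time linear in the number of slots of the class. By (1) and (5), all rounds together take $O(n)+2^{O(N)}$ time.

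*Restoring the jobs.* Replace the pieces of long jobs by those jobs. If the plan uses $z$ blocks, replace them by the leftmost $z$ blocks, which does not lower their value. Redistribute these so that each machine keeps its number of blocks and receives consecutive ones.

Accept every short job that starts in one of these blocks, and assign it to the machine of that block. The accepted short jobs carry all the penalty lying in the blocks. On each machine, their length exceeds that of the blocks by at most $1/N$. Reject all other jobs. The penalty is at most $w(J)-\operatorname{val}(\mathcal C)$, and the makespan is at most

$$(1+1/N)(1+40/N)+1/N\le1+43/N.\qquad\square$$

### 2.3. Spreading a plan over a tree

We use the following theorem of Beck and Fiala (1981), whose proof we recall.

**Lemma 5.** *If every column of a real matrix has $\ell_1$-norm at most $1$, then the columns can be given signs so that every signed row sum has absolute value at most $2$.*

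**Proof.** Give each column a coefficient in $[-1,1]$, initially $0$. Call a column free while its coefficient is not $\pm1$. Call a row active if its absolute entries in the free columns sum to more than $1$. As long as free columns exist, they outnumber the active rows. We can therefore move their coefficients, keeping all active row sums fixed, until one more coefficient reaches $\pm1$. A row has sum zero until it ceases to be active, and afterwards its sum changes by at most $2$. □

Let $L$ be the least integer with $2^L>2n$. Consider the complete binary tree with nodes $(\ell,r)$, where $0\le\ell\le L$ and $0\le r<2^\ell$. The children of $(\ell,r)$ are $(\ell+1,r)$ and $(\ell+1,r+2^\ell)$.

In each type, node $(\ell,r)$ *owns* the piece of rank $2^\ell+r$, if there is one. Every piece has exactly one owner, and leaves own nothing. The subtree of $(\ell,r)$ owns the pieces of ranks

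$$r+i2^\ell,\qquad i=1,2,\dots, \tag{8}$$

and the position of the owner within the subtree depends only on $i$. This layout does not depend on which pieces are accepted.

For class $k$, define

$$\Delta_k=12(k+1)^4,\qquad D_k=2\Delta_k+2,\qquad E_k=D_kq_k^2,\qquad\Lambda_k=4q_kE_k+2\Delta_k.$$

Put $Y_I(\theta)=y_I(\mathcal C^*,\theta)$. By Lemma 2, this is also the number of items of $\mathcal C^*$ in $I$ with offset less than $\theta$.

**Lemma 6.** *Place each piece of $\mathcal C^*$ at its owner. The pairs and patterns of $\mathcal C^*$ can be placed at the leaves, at most $12$ per leaf, so that the following holds. For each node $v$ of depth $\ell$, let $\mathcal C_v$ be the collection in its subtree. Then:*

*(a) the number of patterns in $\mathcal C_v$ differs from $m/2^\ell$ by at most $12$;*

*(b) for all $I$ and $\theta$, we have $|y_I(\mathcal C_v,\theta)-Y_I(\theta)/2^\ell|\le\Delta$, and $\mathcal C_v$ has at most $Y_I(\theta)/2^\ell+\Delta$ items in $I$ with offset less than $\theta$;*

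*(c) in each type of class $k$, the numbers of items and slots of $\mathcal C_v$ differ by at most $D_k$.*

**Proof.** A *dyadic interval* is a window, or a set of types obtained from a window by repeated bisection. Form a matrix with one column for each copy of a pair or pattern in $\mathcal C^*$. For each dyadic interval, include one row counting the slots in it and one counting the items in it. Divide these rows by $6(k+1)^3$, where $k$ is the class. Add one row counting patterns and one counting all columns, each divided by $6$.

A column has at most two slots and items altogether in class $k$. A type of that class lies in $1+\log_2B_k\le k+1$ dyadic intervals. Each column therefore has $\ell_1$-norm at most

$$\frac13+\sum_{k\ge0}\frac1{3(k+1)^2}<1.$$

Starting at the root, use the signs from Lemma 5 to divide the columns of each node between its children. In a row of class $k$, the count in a child differs from half the count in its parent by at most $6(k+1)^3$. Earlier errors are halved at each level. So the count at depth $\ell$ differs from $2^{-\ell}$ times the total by at most $12(k+1)^3$.

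For the two added rows the corresponding bound is $12$. This proves (a). It also proves the bound per leaf, since by (5) there are at most $n+m<2^L$ columns.

The offsets less than $\theta$ form a disjoint union of at most $k+1$ dyadic intervals. On this range, the counts of slots and of items of pairs thus each have error at most $\Delta_k$.

It remains to count pieces. If $\mathcal C^*$ has $z$ pieces of some type, they have ranks $1,\dots,z$. By (8), the subtree of $(\ell,r)$ contains $\lfloor(z-r)/2^\ell\rfloor_+$ of them. This number lies between $z/2^\ell-2$ and $z/2^\ell$. The upper bound completes (b). Both bounds, together with the equal numbers of items and slots in each type of $\mathcal C^*$, give (c). □

### 2.4. The dynamic program

Recording the difference between items and slots in every type would need too many states. We record instead a lower bound on each function $G_I$. The bound is exact at those $\theta$ below which there are few slots. Elsewhere it is interpolated, and the term $y_I/q$ in (3) pays for the error.

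A *profile* of class $k$ is a function on $\{0,\dots,B\}$ of the form

$$g(\theta)=\begin{cases}\displaystyle\sum_{e\in X}(\theta-e)_+-\sum_{e\in X'}\Bigl(\theta-e-\frac1q\Bigr)_+,&\theta<\tau,\\[2mm] \varphi(\theta)+3E,&\theta\ge\tau.\end{cases} \tag{9}$$

Here $\tau\in\{0,\dots,B+1\}$, and $X$ and $X'$ are multisets of at most $\Lambda+\Delta$ offsets each. The function $\varphi$ takes integer values in $[-DB^2,DB^2]$ at the multiples of $q$, and is linear between consecutive multiples.

A *state* $s$ at depth $\ell$ consists of:

- an integer $u\ge0$ with $|u-m/2^\ell|\le12$;
- for each window $I$, an integer $c_I\in[-DB,DB]$ and a profile $g_I$.

A collection $\mathcal C$ *meets* $s$ if it has $u$ patterns, and $c_I(\mathcal C)=c_I$ and $G_I(\mathcal C,\theta)\ge g_I(\theta)$ for all $I$ and $\theta$.

**Lemma 7.** *There are $2^{O(N)}$ states at each depth, and they can be listed in $2^{O(N)}$ time.*

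**Proof.** For one window of class $k$, the number of choices of $c_I$, $\tau$, $X$, $X'$ and $\varphi$ is at most

$$(2DB+1)(B+2)(B+1)^{2(\Lambda+\Delta)}(2DB^2+1)^{q^3+1}.$$

Each base has logarithm $O(k+1)$, and $\Lambda+\Delta=O((k+1)^4q^3)$. The logarithm of the product is therefore $O((k+1)^5q^3)$. Class $k$ has $N/q^4$ windows, and $u$ has at most $25$ values. The logarithm of the total number of choices is thus

$$O\Bigl(N\sum_{k\ge0}(k+1)^5\,2^{-\lfloor k/8\rfloor}\Bigr)=O(N).\qquad\square$$

We compute a number $F_v(s)$ for each node $v$ and each state $s$ at its depth. At a leaf, $F_v(s)=0$ if some multiset of at most $12$ pairs and patterns meets $s$. Otherwise $F_v(s)=-\infty$.

At a node $v$ with children $v'$ and $v''$, let

$$F_v(s)=\max\{F_{v'}(s')+F_{v''}(s'')+\operatorname{val}(\mathcal O)\}. \tag{10}$$

The maximum is over all states $s',s''$ and all sets $\mathcal O$ of pieces owned by $v$ such that, for all $I$ and $\theta$,

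$$u=u'+u'',\qquad c_I=c_I'+c_I''+c_I(\mathcal O),\qquad g_I(\theta)\le g_I'(\theta)+g_I''(\theta)+G_I(\mathcal O,\theta). \tag{11}$$

An empty maximum is $-\infty$. Let $V(T)$ be the largest entry at the root among the states with $u=m$, all $c_I=0$ and all $g_I\ge0$.

**Lemma 8.** *We have $V(T)\ge w(J)-W(T)$, and tracing back through (10) yields a feasible plan of value $V(T)$.*

**Proof.** By additivity and induction, tracing back a finite entry $F_v(s)$ yields a collection of that value which meets $s$. No piece is used twice, since each has one owner. For the root states that define $V(T)$, this collection is a plan satisfying (4). It remains to show that $V(T)\ge\operatorname{val}(\mathcal C^*)$.

Take the collections $\mathcal C_v$ of Lemma 6. We define a state $s_v$ at every node. Let $u$ be the number of patterns in $\mathcal C_v$, and let $c_I=c_I(\mathcal C_v)$. These lie in the allowed ranges by Lemma 6(a) and (c).

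To define the profiles, fix a window $I$. Write $\Gamma_v(\theta)=\Gamma_I(\mathcal C_v,\theta)$, and define $G_v$ and $y_v$ likewise. Let $\varphi_v$ be the piecewise linear interpolation of $\Gamma_v$ at the multiples of $q$.

By Lemma 6(c), $\Gamma_v$ is a combination of the $B$ functions $(\theta-e)_+$ with integer coefficients of absolute value at most $D$. In particular, $|\Gamma_v|\le DB^2$. Between consecutive multiples of $q$, fewer than $q$ of these functions fail to be linear, and each of those differs from its interpolation by at most $q$. Hence

$$|\varphi_v(\theta)-\Gamma_v(\theta)|\le Dq^2=E. \tag{12}$$

Call $\theta$ *light* at depth $\ell$ if $Y_I(\theta)<2^\ell\Lambda$, and *heavy* otherwise. For $v$ at depth $\ell$, set

$$g_v(\theta)=\begin{cases}G_v(\theta),&\theta\text{ light at depth }\ell,\\ \varphi_v(\theta)+3E,&\theta\text{ heavy at depth }\ell.\end{cases}$$

Since $Y_I$ is nondecreasing and $Y_I(0)=0$, the light values are $0,\dots,\tau-1$ for some $\tau\ge1$. On them, $G_v$ depends only on the items and slots with offset less than $\tau-1$. By Lemma 6(b), there are at most $\Lambda+\Delta$ of each. So $g_v$ has the form (9), and $s_v$ is a state.

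We now check (11) for $s_v$, $s_{v'}$, $s_{v''}$ and the set $\mathcal O$ of pieces of $\mathcal C^*$ owned by $v$. The two equations hold by additivity. If $\theta$ is light at depth $\ell$, then it is light at depth $\ell+1$, and the inequality holds with equality.

Suppose that $\theta$ is heavy at depth $\ell$. We claim that

$$g_x(\theta)\ge\Gamma_x(\theta)+2E\qquad\text{for }x\in\{v',v''\}. \tag{13}$$

If $\theta$ is heavy at depth $\ell+1$, this follows from (12). Otherwise $g_x(\theta)=\Gamma_x(\theta)+y_x(\theta)/q$, and Lemma 6(b) gives

$$y_x(\theta)\ge Y_I(\theta)/2^{\ell+1}-\Delta\ge\Lambda/2-\Delta=2qE.$$

This proves (13). The set $\mathcal O$ has no slots, so $G_I(\mathcal O,\theta)=\Gamma_I(\mathcal O,\theta)$. By (12), additivity and (13),

$$g_v(\theta)\le\Gamma_v(\theta)+4E\le g_{v'}(\theta)+g_{v''}(\theta)+G_I(\mathcal O,\theta).$$

Thus (11) holds.

At a leaf every $\theta$ is light, because $Y_I(\theta)\le2n<2^L$. So $\mathcal C_v$ meets $s_v$, and $F_v(s_v)=0$. Induction using (10) now gives $F_v(s_v)\ge\operatorname{val}(\mathcal C_v)$ at every node.

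At the root we have $u=m$, $c_I=0$ and $\Gamma_v=\varphi_v=0$, so every profile is nonnegative. Therefore $V(T)\ge\operatorname{val}(\mathcal C^*)\ge w(J)-W(T)$. □

**Lemma 9.** *The value $V(T)$ can be computed in $O(n\log n)+n\,2^{O(N)}$ time. It can also be computed in $H(\log n)^2\,2^{O(N)}$ time. In either case, a feasible plan of this value is then obtained in $O(n)$ further time.*

**Proof.** There are at most $KN^2$ different pairs and $(N+1)^{2(K+1)}$ different patterns. Hence there are $2^{O(K^2)}$ multisets to try at a leaf, and a leaf table takes $2^{O(N)}$ time.

At an internal node, enumerate all triples $s,s',s''$. For a fixed triple, the choice of $\mathcal O$ separates over the windows. The node owns at most $B\le N$ pieces in a window, so all their subsets can be tried. By Lemma 7, the table takes $2^{O(N)}$ time. The tree has $O(n)$ nodes, which gives the first bound.

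For the second bound, call a rank a *breakpoint* if, in some type, it starts a run or is the first rank past the end of a nonempty list. There are $O(H)$ breakpoints. Suppose that $0<r<2^\ell$ and that no breakpoint is congruent to $r$ modulo $2^\ell$. By (8), corresponding nodes in the subtrees of $(\ell,r-1)$ and $(\ell,r)$ own pieces of the same types and values. The two subtrees therefore have identical tables.

Sorting the residues of the breakpoints thus divides each level into $O(H)$ intervals, with one table per interval. We compute the table for one node of each interval, finding the tables of its children by binary search. There are $O(\log n)$ levels, which gives the second bound.

With each finite entry, store either its leaf multiset, or the types in $\mathcal O$ and pointers to the two child entries. The traceback follows these pointers through the whole tree and takes, at each node, its own pieces of the stored types. By (5), this takes $O(n)$ time. □

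### 2.5. The algorithm and its worst-case bound

**Algorithm AS**

*Step 1.* Compute $Z_0$ and $\eta$, and round the instance by Lemma 1. Steps 2 and 3 work on the rounded instance, whose penalties are denoted by $\bar w_j$.

*Step 2.* Let $T_t=\eta(1+1/N)^t$ for $t=0,1,\dots$, ending with the first value that is at least $2Z_0$. For each $t$, compute

$$\tilde Z_t=(1+43/N)\,T_t+\bar w(J)-V(T_t).$$

*Step 3.* Choose an index $\xi$ that minimizes $\tilde Z_t$. Recover a feasible plan of value $V(T_\xi)$, and output the solution that Lemma 4 constructs from it.

**Theorem 1.** *For every $0<\epsilon\le1$, algorithm **AS** solves $P|rej|C_{\max}+\sum w_j$ with a worst-case bound of $1+\epsilon$, using $O(n)+2^{O(1/\epsilon)}$ arithmetic operations. The hidden constants do not depend on $m$ or $\epsilon$.*

**Proof.** Let an optimal solution of the rounded instance have value $\bar Z$ and makespan $\bar C$. By Lemma 1(a) and (2),

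$$\bar C\le\bar Z\le(1+1/N)^2Z^*\le2Z_0.$$

Let $T_\kappa$ be the first trial value with $T_\kappa\ge\bar C$. Then $T_\kappa\le(1+1/N)\bar C+\eta$, and Lemma 8 gives $\bar w(J)-V(T_\kappa)\le\bar Z-\bar C$. Using $\eta\le Z^*/N$ and $N\ge64/\epsilon\ge64$, we obtain

$$\begin{aligned}\tilde Z_\xi\le\tilde Z_\kappa&\le(1+43/N)\bigl((1+1/N)\bar Z+\eta\bigr)\\&\le(1+43/N)(1+1/N)^4Z^*\le(1+52/N)Z^*\le(1+\epsilon)Z^*.\end{aligned}$$

By Lemma 4, the output has rounded value at most $\tilde Z_\xi$, which is less than $4Z_0$. By Lemma 1(b), its original value is also at most $\tilde Z_\xi$.

Step 1 takes $O(n)+N^{O(1)}$ time. Step 2 makes $O(N\log(Nn))$ trials with $H=O(N^2\log^2(Nn))$ batches. By the second bound of Lemma 9, it takes $(\log n)^{O(1)}2^{O(N)}$ time. Step 3 takes $O(n)+2^{O(N)}$ time by Lemmas 4 and 9. The time bound follows from (1) and $N<128/\epsilon$. □

Only Step 1 rounds the penalties. Omitting it gives the following result.

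**Theorem 2.** *Let $0<\epsilon\le1$.*

*(a) Given $T>0$, a solution with makespan at most $(1+\epsilon)T$ and penalty at most $W(T)$ can be found in $O(n\log n)+n\,2^{O(1/\epsilon)}$ arithmetic operations.*

*(b) Given $U\ge0$, let $C_U$ be the least makespan of a solution with penalty at most $U$. A solution with penalty at most $U$ and makespan at most $(1+\epsilon)C_U$ can be found in $n(\log n)^2\,2^{O(1/\epsilon)}$ arithmetic operations.*

**Proof.** For (a), treat each job as a batch and apply Lemmas 8, 9 and 4.

For (b), reject all jobs if $w(J)\le U$. Otherwise let $p$ be the least processing time such that the jobs longer than $p$ have total penalty at most $U$. Every solution within the budget accepts a job of length at least $p$, so $p\le C_U\le np$.

Try $T=p(1+1/N)^t$ for $t=0,1,\dots$ until $w(J)-V(T)\le U$. By Lemma 8, this happens after $O(N\log n)$ trials, with $T\le(1+1/N)C_U$. Lemma 4 then gives penalty at most $U$ and makespan at most

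$$(1+43/N)(1+1/N)\,C_U\le(1+\epsilon)C_U.$$

The time bound follows from the first bound of Lemma 9. □

## 3. Concluding remarks

Scheduling with rejection on identical machines can be approximated within any fixed ratio greater than one in linear time. The dependence on the accuracy is a single additive term $2^{O(1/\epsilon)}$. The lower bound of Chen et al. (2014) rules out a smaller power of $1/\epsilon$ in the exponent under the Exponential Time Hypothesis, but it does not rule out savings by subpolynomial factors.

We have not tried to optimize constants, and a version of **AS** that is fast in practice would be of interest. We also leave open whether the exact-penalty guarantee of Theorem 2(a) can be achieved within the running time of Theorem 1.

## References

Bartal, Y., Leonardi, S., Marchetti-Spaccamela, A., Sgall, J., & Stougie, L. (2000). Multiprocessor scheduling with rejection. *SIAM Journal on Discrete Mathematics, 13*, 64–78.

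Beck, J., & Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics, 3*, 1–8.

Berndt, S., Deppert, M. A., Jansen, K., & Rohwedder, L. (2022). Load balancing: The long road from theory to practice. In *Proceedings of ALENEX 2022*. arXiv:2107.13638.

Buchem, M., Rohwedder, L., Vredeveld, T., & Wiese, A. (2021). Additive approximation schemes for load balancing problems. In *Proceedings of ICALP 2021*. arXiv:2007.09333.

Chen, L., Jansen, K., & Zhang, G. (2014). On the optimality of approximation schemes for the classical scheduling problem. In *Proceedings of SODA 2014*, 657–668.

Goldberg, A. V., & Tarjan, R. E. (1988). A new approach to the maximum-flow problem. *Journal of the ACM, 35*, 921–940.

Jansen, K. (2026). An EPTAS for makespan minimization on uniform machines. arXiv:2612.07761.

Jansen, K., & Rohwedder, L. (2023). On integer programming, discrepancy, and convolution. *Mathematics of Operations Research, 48*, 1481–1495.

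Kones, I., & Levin, A. (2019). A unified framework for designing EPTAS for load balancing on parallel machines. *Algorithmica, 81*, 3025–3046.

Li, W., Li, J., Zhang, X., & Chen, Z. (2015). Penalty cost constrained identical parallel machine scheduling problem. *Theoretical Computer Science, 607*, 181–192.

Liu, P., & Lu, X. (2020). New approximation algorithms for machine scheduling with rejection on single and parallel machine. *Journal of Combinatorial Optimization, 40*, 929–952.

Ou, J., & Zhong, X. (2017). Bicriteria order acceptance and scheduling with consideration of fill rate. *European Journal of Operational Research, 262*, 904–907.

Ou, J., Zhong, X., & Wang, G. (2015). An improved heuristic for parallel machine scheduling with rejection. *European Journal of Operational Research, 241*, 653–661.

Shabtay, D., Gaspar, N., & Kaspi, M. (2013). A survey on offline scheduling with rejection. *Journal of Scheduling, 16*, 3–28.

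Slotnick, S. A. (2011). Order acceptance and scheduling: A taxonomy and review. *European Journal of Operational Research, 212*, 1–11.
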